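# The Value Baseline in Natural Policy Gradient: Short Proofs and Corrected Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-policy stochastic natural policy gradient (NPG) with a state value baseline. Mei, Chung, Thomas, Dai, Szepesvári and Schuurmans stated that it reaches a globally optimal policy at an $O(1/t)$ rate, in expectation and almost surely, both in noisy bandits and in finite MDPs. We give short, self-contained proofs based on two observations. In bandits, a rank-weighted sum of odds is a supermartingale. In MDPs, the logit of a bad action falls quadratically in its number of samples, faster than the log-normalizer can move. We obtain the $O(1/t)$ rate in expectation for bandits and almost surely for MDPs, with deterministic constants. We also show that the original theorems are not entirely true as printed. Each of their four assertions is either proved here, or disproved and replaced by a corrected version.

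## 1 Introduction

With exact gradients, softmax policy gradient and NPG find a globally optimal policy [1, 8]. When each update uses a single action drawn from the current policy, NPG can instead commit to a sub-optimal action [3, 9]. Mei et al. [7] showed that subtracting the state value removes this failure. Their main results are rates for noisy bandits (their Theorem 1) and for general MDPs (their Theorem 2).

Their proof has two ingredients: a stochastic non-uniform Łojasiewicz (NŁ) inequality, and the fact that the optimal action's probability has a positive infimum $c$. The second takes most of the work. It identifies the possible limit policies and then excludes the sub-optimal ones by a case analysis, using self-normalized concentration bounds in the bandit setting.

The later work we know of treats the ordinary stochastic gradient update, which converges for every constant learning rate [10, 11]. Baudry et al. [2] found a gap in an earlier rate proof for that update, and Lattimore [6] and Jia and Ouyang [5] gave Lyapunov analyses. The closest to ours is [5], which uses a product over actions of affine functions of the odds $\pi(a)/\pi(a^*)$. The regret proofs in [5, 6] use conservation of the sum of the logits, which fails for NPG. We know of no other proof of the theorems of [7].

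This paper makes two contributions. **First**, we replace the bandit argument by one drift computation and the MDP argument by one counting argument. Neither uses a concentration inequality or cites a lemma of [7]. **Next**, we show that a proof of the printed statements is impossible, because three of the four assertions need correction.

| Assertion of [7] | Proved here | Disproved here |
|---|---|---|
| Bandits, in expectation | The printed bound for all large $t$. For every $t$, an explicit $O(1/t)$ bound, and the printed bound with $c^2$ inside the expectation of the gap. | The printed bound for every $t$ |
| Bandits, almost surely | The rate, up to a logarithmic factor | $O(1/t)$, on every instance |
| MDPs, in expectation | The printed bound with $c^2$ inside the expectation of the gap | $O(1/t)$, with any constant |
| MDPs, almost surely | The full assertion, with a deterministic constant and ties allowed | Nothing |

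Several ingredients have earlier sources. The one-step progress formula, the statement of the NŁ inequality, monotone improvement and the use of conditional Borel–Cantelli are from [7]. Classifying actions by their limiting advantage is from [1]. Exponential moments of logits are used in [5, 6]. Splitting the gap into a main term and a summable remainder appears in [2, 5].

Section 2 states the convergence results, Section 3 gives the counterexamples, and Section 4 concludes.

## 2 On-policy Stochastic NPG with a Value Baseline

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before round $t$. Policies have the form $\pi(a)=e^{\theta(a)}/Z$ with $Z=\sum_a e^{\theta(a)}$. The initial parameter $\theta_1$ is arbitrary and fixed. Both algorithms change one logit per round.

**Lemma 1 (Mixture form).** *Let $p=\pi(a)$. Adding $\xi$ to $\theta(a)$ turns $\pi$ into $(1-\rho)\pi+\rho\,\mathbf 1_a$, where*
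$$\rho=\frac{p(e^\xi-1)}{1+p(e^\xi-1)},\qquad p(1-e^{-\xi})\le\rho\le p(e^\xi-1).\tag{1}$$

### 2.1 One-state MDPs

There are $K\ge2$ actions, with mean rewards $r\in[0,1]^K$ and a unique optimal action, as in [7]. Number them so that $r(1)>r(2)\ge\dots\ge r(K)$, and put $\Delta=r(1)-r(2)$.

**Assumption 1 (Bounded rewards).** Playing $a$ returns a fresh sample from a distribution on $[-R,R]$ with mean $r(a)$.

Define
$$b_t=\pi_t^\top r,\qquad A_t(a)=r(a)-b_t,\qquad \delta_t=A_t(1),\qquad c=\inf_{t\ge1}\pi_t(1).$$
The learning rate of [7] is $\pi_t(a_t)|A_t(a_t)|/(8R^2)$. It cancels the importance weight and gives the following rule.

**Update 1.** Draw $a_t\sim\pi_t$, observe the reward $x_t$, and add $\xi_t=|A_t(a_t)|\,(x_t-b_t)/(8R^2)$ to $\theta_t(a_t)$.

Theorem 1 of [7] asserts, with $c>0$ almost surely (a.s.), that
$$\mathbb E[\delta_t]\le\frac{16R^2(K-1)}{\Delta\,\mathbb E[c^2]\,t}\qquad\text{and}\qquad\limsup_{t\to\infty}c^2\,t\,\delta_t<\infty\quad\text{a.s.}\tag{2}$$

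Put $\alpha=1/(16R^2)$ and $\kappa=\alpha\Delta/(K-1)$. We first reprove the NŁ inequality of [7].

**Lemma 2 (Stochastic NŁ).** *Under Update 1, $\ \mathbb E_t[\delta_{t+1}]\le\delta_t-\kappa\,\pi_t(1)^2\delta_t^2$.*

The next lemma replaces the whole exploration argument.

**Lemma 3 (Rank-weighted odds).** *Let $L_t=\sum_{a\ge2}4^{a-1}\pi_t(a)/\pi_t(1)$. Under Update 1,*
$$\mathbb E_t[L_{t+1}]\le L_t-\alpha\,\delta_t^2.$$
*Consequently $c>0$ a.s., and $\sum_t\mathbb E[\delta_t^2]\le L_1/\alpha$.*

The idea is that $\sum_a\pi_t(a)A_t(a)=0$. A sub-optimal action can therefore gain in expectation only while worse actions lose. The geometric weights make those losses outweigh the gain.

**Theorem 1 (Global convergence rate, one state).** *Under Update 1 the following hold.*

**(1)** *There are deterministic numbers $\omega_t\in[0,2L_1]$ with $\omega_t\to0$ such that, for all $t\ge1$,*
$$\mathbb E[\delta_t]\le\frac{16R^2\,(K-1+\omega_t)}{\Delta\,t}.$$

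**(2)** *For all $t\ge1$, $\ \mathbb E[c^2\delta_t]\le 16R^2(K-1)/(\Delta t)$.*

**(3)** *For every $\beta>1$, $\ \delta_t=O((\log t)^\beta/t)$ a.s.*

Since $\mathbb E[c^2]\le\pi_1(1)^2<1$, part (1) gives the first inequality of (2) for all sufficiently large $t$.

### 2.2 General MDPs

Consider a finite MDP with $S$ states, rewards in $[0,1]$ and discount $\gamma\in[0,1)$. Let $V_t$, $Q_t$ and $A_t=Q_t-V_t$ be the value, action value and advantage functions of $\pi_t$. Let $d_t$ be its normalized discounted state distribution, started from $\mu$.

**Assumption 2 (Full support).** $\mu_{\min}=\min_s\mu(s)>0$.

Note that $d_t(s)\ge(1-\gamma)\mu(s)$. The next rule is Algorithm 1 of [7], with any constant $\eta>0$.

**Update 2.** Draw $s_t\sim d_t$ and $a_t\sim\pi_t(\cdot|s_t)$, and add $\eta A_t(s_t,a_t)/\pi_t(a_t|s_t)$ to $\theta_t(s_t,a_t)$.

Fix an optimal policy $s\mapsto a^*(s)$, with state distribution $d^*$. In this setting put
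$$\delta_t=V^*(\mu)-V_t(\mu),\qquad c=\inf_{t,s}\pi_t(a^*(s)|s),\qquad \kappa'=\frac{\eta(1-\gamma)^4\mu_{\min}}{(1+\eta)\,\|d^*/\mu\|_\infty}.$$
Theorem 2 of [7] asserts that
$$\mathbb E[\delta_t]\le\frac{S}{\kappa'\,\mathbb E[c^2]\,t}\qquad\text{and}\qquad\limsup_{t\to\infty}c^2\,t\,\delta_t<\infty\quad\text{a.s.}\tag{3}$$

**Lemma 4 (Monotone progress).** *Under Update 2, $V_{t+1}\ge V_t$ at every state. With $A=A_t(s_t,a_t)$ and $p=\pi_t(a_t|s_t)$,*
$$V_{t+1}(s_t)-V_t(s_t)\ge\begin{cases}\eta A^2/(1+\eta A),&A\ge0,\\ p\,|A|\,(1-e^{-\eta|A|}),&A<0.\end{cases}$$

**Lemma 5 (Global convergence).** *Under Update 2, a.s., $V_t\to V^*$ and the total probability of the optimal actions tends to $1$ at every state. In particular, $c>0$ a.s. if the optimal policy is unique.*

The idea is that total progress is finite. By Lemma 4, the probabilities $p_1,p_2,\dots$ at which a bad action is sampled are then summable. Its logit drops by order $1/p_i$ each time, so $n$ samples lower it by order at least $n^2$.

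**Theorem 2 (Global convergence rate, general MDPs).** *Under Update 2,*
$$\limsup_{t\to\infty}t\,\delta_t\le\frac{1+\eta}{\eta(1-\gamma)^3\mu_{\min}^2}\quad\text{a.s.},\qquad\text{and}\qquad \mathbb E[c^2\delta_t]\le\mathbb E[c\,\delta_t]\le\frac1{\kappa't}\quad\text{for all }t\ge1.$$

The first bound contains the almost sure assertion of (3).

## 3 Understanding Why the Statements Must Change

Two steps in the derivation of (2) and (3) in [7] are invalid. One replaces $\mathbb E[c^2\delta_t^2]$ by $\mathbb E[c^2]\,\mathbb E[\delta_t^2]$. The other, their Lemma 12, applies a bound on expectations along a random subsequence. The following results show that the conclusions also fail.

### 3.1 Long Waits Near the Optimum

Near the optimum, Update 1 moves appreciably only when it samples a sub-optimal action. The wait for such a sample is sometimes many times its mean.

**Proposition 1.** *Under Update 1, on every instance, $\limsup_t t\,\delta_t=\infty$ a.s.*

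### 3.2 Rare Large Jumps

Under Update 2, an event of polynomially small probability can create an exponentially long plateau.

**Proposition 2.** *Run Update 2 with one state, $\gamma=0$, $r=(1,0.9,0.8,0)$, $\theta_1=0$ and $\eta=2$. Then $\mathbb E[\delta_t]=\Omega((\log t)^{-4})$.*

### 3.3 The Constant $\mathbb E[c^2]$

Some runs can keep $\mathbb E[c^2]$ large while other runs keep $\mathbb E[\delta_t]$ large.

**Proposition 3.** *For every $C$ there are an instance with $R=1$, a deterministic $\theta_1$ and a time $t$ such that Update 1 gives $\mathbb E[\delta_t]>C(K-1)/(\Delta\,\mathbb E[c^2]\,t)$.*

## 4 Conclusion

The central finding of [7], that the value baseline makes on-policy stochastic NPG globally convergent, has a short proof. The $O(1/t)$ rate holds in expectation for the bandit update and almost surely for the MDP update, and in each case it fails in the other sense. We have not determined the exact almost sure rate of Update 1, or the best dependence on $K$ in Theorem 1(1) for small $t$.

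# Appendix

Appendices A and B prove the two theorems, using only the general facts in Appendix D. Appendix C proves the counterexamples and plays no part in the convergence proofs.

## A Proofs for One-state MDPs

**Proof of Lemma 1.** The normalizer is multiplied by $1+p(e^\xi-1)=1/(1-\rho)$, so every other probability is multiplied by $1-\rho$. The ratio $(e^\xi-1)/(1+p(e^\xi-1))$ is nonincreasing in $p\in[0,1]$. Its values at $p=1$ and $p=0$ give the bounds. ∎

In the next two proofs we drop the index $t$ and put $g_a=\pi(a)A(a)$, so that $\sum_ag_a=0$. Given $a_t=a$, the step $\xi$ has mean $2\alpha A(a)|A(a)|$. Since $|x-b|\le2R$ and $|A(a)|\le R$, we also have $\xi^2\le\alpha A(a)^2\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbb E_t[e^{\pm\xi}-1\mid a_t=a]\le\alpha\big(\pm2A(a)|A(a)|+A(a)^2\big).\tag{4}$$

**Proof of Lemma 2.** Sampling $a$ lowers the gap by $\rho A(a)$. By (1) and (4), the conditional mean of $\rho$ is at least $\alpha\pi(a)A(a)^2$ if $A(a)\ge0$, and at most $-\alpha\pi(a)A(a)^2$ otherwise. Hence
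$$\delta-\mathbb E_t[\delta_{t+1}]\ge\alpha\sum_a|A(a)|\,g_a^2\ge\alpha\Big(\delta+\frac{(\Delta-\delta)_+}{K-1}\Big)g_1^2\ge\kappa\,g_1^2.$$
The middle step uses $|A(a)|\ge(\Delta-\delta)_+$ for $a\ge2$, and $\sum_{a\ge2}g_a^2\ge g_1^2/(K-1)$. ∎

**Proof of Lemma 3.** Sampling $a\ge2$ multiplies the $a$-th term of $L$ by $e^\xi$. Sampling action $1$ multiplies $L$ by $e^{-\xi}$. Let $k$ be the last index with $A(k)\ge0$. By (4),
$$\mathbb E_t[L_{t+1}]-L\le\frac{\alpha}{\pi(1)}\Big(3\sum_{2\le a\le k}4^{a-1}g_a^2-\sum_{a>k}4^{a-1}g_a^2\Big)-\alpha\,\pi(1)L\,\delta^2.$$
Let $G=\sum_{a\le k}g_a=\sum_{a>k}|g_a|$. Since $\sum_{a>k}4^{1-a}\le4^{1-k}/3$, Cauchy–Schwarz gives
$$\sum_{a>k}4^{a-1}g_a^2\ge3\cdot4^{k-1}G^2\ge3\sum_{1\le a\le k}4^{a-1}g_a^2.$$
So the bracket is at most $-g_1^2=-\pi(1)^2\delta^2$, and the drift is at most $-\alpha\pi(1)(1+L)\delta^2$. This proves the inequality, because $1+L\ge1/\pi(1)$.

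Summing expectations bounds $\sum_t\mathbb E[\delta_t^2]$. A nonnegative supermartingale is a.s. bounded, so $c\ge1/(1+\sup_tL_t)>0$. ∎

**Proof of Theorem 1.**

**First part.** Since $1-\pi_t(1)\le\delta_t/\Delta$, the quantity $g=\pi_t(1)\delta_t$ satisfies $g\ge\delta_t-\delta_t^2/\Delta$. Completing the square gives $\kappa g^2\ge\frac{2g}{t+1}-\frac1{\kappa(t+1)^2}$. Insert both bounds in Lemma 2, take expectations, and multiply by $t(t+1)$:
$$t(t+1)\,\mathbb E[\delta_{t+1}]\le(t-1)t\,\mathbb E[\delta_t]+\frac1\kappa+\frac{2t}\Delta\,\mathbb E[\delta_t^2].$$
For $t\ge2$ this telescopes to the claim, with
$$\omega_t=2\alpha\sum_{u<t}\frac u{t-1}\,\mathbb E[\delta_u^2].$$
Lemma 3 gives $\omega_t\le2L_1$, and dominated convergence gives $\omega_t\to0$. For $t=1$ take $\omega_1=0$, since $\delta_1\le R\le1/\kappa$.

**Second part.** Combine Lemma 2 with Lemma 8, taking $f_t=\min_{u\le t}\pi_u(1)^2\ge c^2$.

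**Third part.** By Lemma 2, $\delta_t$ is a nonnegative supermartingale. The maximal inequality and the first part give $\mathbb P(\sup_{t\ge2^j}\delta_t\ge j^\beta2^{-j})=O(j^{-\beta})$. Apply Borel–Cantelli. ∎

## B Proofs for General MDPs

Let $P^\pi$ and $T^\pi$ be the transition matrix and Bellman operator of $\pi$. For every vector $V$, the Bellman equation gives
$$V^\pi-V=\sum_{n\ge0}(\gamma P^\pi)^n\,(T^\pi V-V).\tag{5}$$

**Proof of Lemma 4.** By Lemma 1, $T^{\pi_{t+1}}V_t-V_t$ equals $\rho A\ge0$ at $s_t$ and vanishes elsewhere. So (5) gives $V_{t+1}-V_t\ge\rho A\,\mathbf 1_{s_t}$. If $A\ge0$, then $p(e^{\eta A/p}-1)\ge\eta A$, so $\rho\ge\eta A/(1+\eta A)$. If $A<0$, then (1) gives $|\rho|\ge p(1-e^{-\eta|A|})$. ∎

**Proof of Lemma 5.** By Lemma 4, $V_t$ increases to a limit $V_\infty$, so $A_t$ has a limit $A_\infty$. Call a pair $(s,a)$ *good*, *neutral* or *bad* according as $A_\infty(s,a)$ is positive, zero or negative. Let $n_t(s,a)$ count its samples before round $t$, and put
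$$N_t=1+\max_{(s,a)\text{ bad}}n_t(s,a),$$
with $N_t=1$ if no pair is bad.

The classification depends on the future, but it has finitely many possible values. We may therefore fix a sample path on which the uses of (F2) and Lemma 7 below are valid for all of them. Constants may depend on this path.

*Good pairs.* By Lemma 4, every late sample of a good pair raises a value by a fixed amount. So the pair is sampled finitely often, and its logit is bounded. By (F2), $\sum_t\pi_t(a|s)<\infty$.

*Bad pairs.* Let $p_1,p_2,\dots$ be the probabilities $\pi_t(a|s)$ at the late samples of a bad pair. Lemma 4 gives $\sum_ip_i<\infty$. The $i$-th of these samples lowers the logit by at least a constant times $1/p_i$, and $\sum_{i\le n}1/p_i\ge n^2/\sum_ip_i$. Hence, for some $\lambda>0$,
$$\theta_t(s,a)\le O(1)-\lambda\,n_t(s,a)^2.\tag{6}$$

*Neutral pairs.* Apply (5) to $\pi_t$ and $V_\infty$, noting that $(T^{\pi_t}V_\infty-V_\infty)(s)=\sum_a\pi_t(a|s)A_\infty(s,a)$. For a neutral pair this gives
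$$|A_t(s,a)|\le2\|V_t-V_\infty\|_\infty=O\Big(\sum_{(s',a')\text{ good or bad}}\pi_t(a'|s')\Big).$$
By (F2), $\sum_{u<t}|A_u(s,a)|=O(N_t)$. Also $\mathbb E_u|\theta_{u+1}(s,a)-\theta_u(s,a)|\le\eta|A_u(s,a)|$. So Lemma 7 gives $|\theta_t(s,a)|=O(N_t^{3/2})$.

*There are no good pairs.* Every state has an action that is not bad, because $\max_aA_t(s,a)\ge0$. The three bounds above therefore give $|\log Z_t(s)|=O(N_t^{3/2})$ at every state.

Suppose a good pair exists. Its probability is summable and is at least $\exp(-CN_t^{3/2})$ for some $C$. Thus
$$\sum_t\exp(-CN_t^{3/2})<\infty,\tag{7}$$
which forces $N_t\to\infty$. But $N_t$ increases only when a bad pair with $n_t=N_t-1$ is sampled. By (6), this has conditional probability at most
$$\exp\big(-\lambda(N_t-1)^2+O(N_t^{3/2})\big)=O\big(\exp(-CN_t^{3/2})\big).$$
By (7) and (F2), $N_t$ is bounded, a contradiction.

So $A_\infty\le0$, and (5) with an optimal policy gives $V^*\le V_\infty$. Hence $V_\infty=V^*$, and the bad actions are exactly the sub-optimal ones. Their probabilities tend to zero because $\sum_a\pi_t(a|s)A_t(s,a)=0$. If the optimal policy is unique, each $\pi_t(a^*(s)|s)$ is positive and tends to $1$, so $c>0$. ∎

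**Proof of Theorem 2.**

**First part.** We may assume that $\delta_t>0$ for all $t$. Let $\bar s_t$ be the first state maximizing $V^*-V_t$, and let $e_t\ge\delta_t$ be the maximum. Every optimal action $a$ at $\bar s_t$ satisfies
$$A_t(\bar s_t,a)\ge V^*(\bar s_t)-\gamma e_t-V_t(\bar s_t)\ge(1-\gamma)\delta_t.$$
Call round $t$ a *success* if it samples $\bar s_t$ and an optimal action. Since $(1-\gamma)\delta_t\le1$, Lemma 4 shows that a success gives
$$\frac1{\delta_{t+1}}-\frac1{\delta_t}\ge\frac{\delta_t-\delta_{t+1}}{\delta_t^2}\ge\frac{\eta(1-\gamma)^2\mu_{\min}}{1+\eta}.$$
In other rounds $1/\delta_t$ does not decrease. By Lemma 5, the conditional probability of a success is at least $(1-\gamma)\mu_{\min}-o(1)$. By (F2), the successes have lower density at least $(1-\gamma)\mu_{\min}$, and the bound follows.

**Second part.** Let $f_t=\min_{u\le t,\,s}\pi_u(a^*(s)|s)\ge c$. Use Lemma 4 for the pairs $(s,a^*(s))$, with $1+\eta A\le(1+\eta)/(1-\gamma)$:
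$$\delta_t-\mathbb E_t[\delta_{t+1}]\ge\frac{\eta(1-\gamma)^2f_t}{1+\eta}\sum_s\mu(s)^2A_t(s,a^*(s))_+^2\ge\frac{\kappa'f_t}{(1-\gamma)^2}\sum_sd^*(s)A_t(s,a^*(s))_+^2.$$
By (5), $\sum_sd^*(s)A_t(s,a^*(s))=(1-\gamma)\delta_t$. Jensen's inequality bounds the right side below by $\kappa'f_t\delta_t^2$. Apply Lemma 8. ∎

## C Proofs for the Counterexamples

### C.1 Proof of Proposition 1

Fix $M>0$. By Theorem 1, the odds $y_t=(1-\pi_t(1))/\pi_t(1)$ tend to zero a.s. Condition on the history before round $t$, and put $y=y_t$ and $n=\lceil M/y\rceil$.

Consider an auxiliary run from $\theta_t$ that is forced to play action $1$ for $n$ rounds, stopped if its odds leave $[y/2,2y]$. Before stopping, the gap is at most $2y$. Each logit increment therefore has conditional mean and second moment $O(y^2)$. Since $ny^2\to0$ as $y\to0$, Doob's $L^2$ maximal inequality shows that, for small $y$, the odds stay in this range with probability at least $1/2$.

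On these paths, the likelihood of the true process relative to the forced one is at least $(1+2y)^{-n}\ge e^{-2M-2}$. They end with
$$(t+n)\,\delta_{t+n}\ge n\Delta\,\frac{y/2}{1+y/2}\ge\frac{M\Delta}3.$$
So for every $m$, the event $E=\{\sup_{u\ge m}u\delta_u\ge M\Delta/3\}$ satisfies $\liminf_t\mathbb P_t(E)>0$ a.s. By (F3), $E$ has probability one. Both $m$ and $M$ were arbitrary. ∎

### C.2 Proof of Proposition 2

Write $w_a=e^{\theta(a)}$. Sampling $a$ multiplies $w_a$ by $\exp(2ZA(a)/w_a)$, where $ZA(a)=\sum_jw_j(r(a)-r(j))$. Given $t$, put $n=\lceil5\log(3t)\rceil$ and consider three successive events.

1. *Action 3 is sampled in the first $n$ rounds.* Here $ZA(3)=1/2$, so each sample increases $w_3$ by between $1$ and $2$. The probability is at least $\prod_{j\le n}\frac j{j+3}\ge(n+1)^{-3}$. Afterwards $n+4\le Z\le2n+4$.
2. *Action 2 is sampled next.* The probability is at least $1/(2n+4)$. Since $A(2)\ge0.1$, afterwards $w_2\ge e^{n/5}\ge3t$.
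3. *Action 1 is not sampled in the next $t$ rounds.* While $w_1=1$ we have $ZA(2)\ge-0.1$, so $w_2$ loses at most $0.2$ per round. Thus $\pi(1)\le1/(2t)$ throughout, and the probability is at least $1/2$.

At the end the gap is at least $1/20$. The gap never increases, so
$$\mathbb E[\delta_t]\ge\frac1{40(n+1)^3(2n+4)}=\Omega((\log t)^{-4}).\qquad∎$$

### C.3 Proof of Proposition 3

We build sub-optimal actions that can inflate the normalizer by much more than $K$. The reward noise of the optimal action then decides whether this happens.

Put $\varphi(x)=x|x|$. For $u\in(0,\infty)^n$, call $1/u_j$ the *weight* of action $j$. Let $W(u)$ be the total weight, and let $b_r(u)$ be the weighted mean of the rewards $r$. A *flow* is a solution, on a compact interval, of
$$du_j/d\tau=-\varphi(r_j-b_r(u)).\tag{8}$$
Shifting $r$ does not change a flow. Multiplying $r$ or $u$ by a positive constant rescales time, and negating $r$ reverses time. Define
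$$H(u)=\int_0^\infty W(u+x)^2\,dx,$$
where $x$ is added to every coordinate. The function $H$ is continuous and strictly decreasing in each coordinate, and a coordinate tending to infinity drops out of it. For $k$ equal weights $w$, $H=k^2w$.

**Lemma 6 (Transfer).** *Let $v$ be a flow on $[0,\sigma]$, $\sigma>0$, with rewards $r\in[0,1]^n$. For $\varepsilon,M>0$, form a system (8) from two groups:*

- *$n$ upper actions with rewards $\varepsilon r$, started at $v(0)+M$;*
- *any number of lower actions with reward $-1$ and equal initial weights, whose $H$-value is $H(v(0))-H(v(0)+M)$.*

**(a)** *As $\varepsilon\to0$, the upper coordinates at time $\sigma/\varepsilon^2$ tend to $v(\sigma)$, and the total lower weight at that time is $O(\varepsilon^2)$.*

**(b)** *Include in the weighted mean $b$ one more action, with reward $2\varepsilon$ and any prescribed measurable weight $w_*(\tau)\in[0,2/M]$. Given a tolerance, take $M$ large, depending only on $v$ and the tolerance, and then $\varepsilon$ small. Uniformly in $w_*$, the conclusions of (a) hold up to that tolerance. Moreover, up to time $\sigma/\varepsilon^2$ the total upper weight is bounded in terms of $v$ alone, and $\int_0^{\sigma/\varepsilon^2}(2\varepsilon-b)^2d\tau\le2M$.*

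**Proof.** In (a) put $w_*=0$. Subscripts $+$ and $-$ refer to the upper and lower groups. The weight $W_-$ decreases, and $1+b\ge W_+/(W_++W_-)$. So while $W_+$ is bounded below, the lower coordinates grow at least linearly, and $W_-,H_-=O(1/\tau)$. Constants in $O(\cdot)$ do not depend on $\varepsilon$, $w_*$ or the time $T$ below. Those in $O_v(\cdot)$ depend only on $v$.

First let $\varepsilon=0$. The upper coordinates are $v(0)+x(\tau)$, where $x(0)=M$ and $x'=-b^2$. From $(W_++w_*)|b|=W_-(1+b)$ we get
$$H_+'=W_+^2b^2,\qquad H_-'=-(W_++w_*)^2b^2.$$
So $H_++H_-$ starts at $H(v(0))$ and never increases, which keeps $x>0$. Its total decrease is zero in (a). In (b) it is at most
$$\int_0^M\Big(\frac{4W(v(0)+x)}M+\frac4{M^2}\Big)dx=O_v\Big(\frac{\log M}M\Big).$$
Since $H_-\to0$, the value $x(T)$ is as small as we wish for large $T$, provided in (b) that $M$ is large.

Now let $\varepsilon\to0$. On $[0,T]$ the solution converges to the one just described, uniformly in $w_*$, by Gronwall's inequality. After $T$, while the upper coordinates $u$ stay in a fixed compact neighbourhood of the path $v$,
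$$b=\varepsilon b_r(u)+O(1/\tau)+O_v(\varepsilon/M),$$
$$u_j'=-\varepsilon^2\varphi(r_j-b_r(u))+O(\varepsilon/\tau+\tau^{-2})+O_v(\varepsilon^2/M).$$
The terms in $1/M$ are absent in (a). The main term is $O_v(\varepsilon^2)$-Lipschitz. So on $[T,\sigma/\varepsilon^2]$, Gronwall's inequality gives
$$\|u(\tau)-v(\varepsilon^2\tau)\|\le O_v\big(x(T)+1/M\big)+O(1/T)+o(1).$$
Choose $M$ (in case (b)), then $T$, then $\varepsilon$. The right side is then small, so $u$ does stay in the neighbourhood.

Finally, the integral of $(2\varepsilon-b)^2$ over $[0,T]$ is at most $M+o(1)$. After $T$ we have $0\le2\varepsilon-b\le2\varepsilon+O(1/\tau)$, which contributes at most $8\sigma+O(1/T)$. ∎

**Step 1: an amplifying flow.** For every $k$, some flow with $k$ actions starts with all weights $1$ and ends with
$$H<2\prod_{1\le j<k}(1+j^{-2})\le8.$$
For $k=1$ take a constant flow. Given the flow for $k$, multiply its weights by $1+k^{-2}$, and apply Lemma 6(a) with $v(0)+M=\mathbf 1$ and one lower action. That action has weight $(k^2+1)-k^2=1$, so small $\varepsilon$ gives the flow for $k+1$.

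Repeat this construction once with the factor $2$ in place of $1+k^{-2}$. The lower action now starts with weight $k^2$, and the flow ends with $H<16$. Reverse time and normalize the rewards to $[0,1]$. We obtain a flow $v$ with $k+1$ actions and $H(v(0))<16$, whose best action has reward $1$ and final weight $k^2$.

**Step 2: the instance.** Fix $k\ge2$. Take the system of Lemma 6(b) for this $v$, with $m\ge k+1$ lower actions and $M=mk$. Choose $m$ large and then $\varepsilon$ small. Call its reward vector $\tilde r$. The extra action $a^*$ is optimal, and we give it initial weight $1/M$.

The bandit has means $h(1+\tilde r)$ for small $h>0$, and $\theta_1$ is the logarithm of the initial weights. Action $a^*$ pays $\pm1$, and all other rewards are deterministic. Thus $K=m+k+2$, $R=1$ and $\Delta=h\varepsilon$.

We use the diffusion approximation theorem [12, Theorem 11.2.3]. Suppose that the jumps of a family of Markov chains tend uniformly to zero, and that their rescaled first and second moments converge uniformly to those of an SDE with bounded Lipschitz coefficients. Then the interpolated chains, started from a common point, converge in law to its solution. Here, as $h\to0$, the parameter after $8s/h^2$ rounds converges to the solution of
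$$d\theta(a)=\pi(a)\,\varphi(\tilde r(a)-b)\,ds+\mathbf 1\{a=a^*\}\sqrt{\pi(a^*)/8}\;\tilde\delta\,dB,$$
where $b=\pi^\top\tilde r$ and $\tilde\delta=2\varepsilon-b$.

Put $u=e^{-\theta}$, $d\tau=ds/Z$ and $dq=\tilde\delta^2d\tau$. The sub-optimal coordinates obey (8). By Itô's formula and a time change, $u(a^*)=M\,Y(q/M)$, where
$$dY(z)=-\tfrac{15}{16}\,dz+\sqrt{Y(z)/8}\;dB'(z),\qquad Y(0)=1,$$
up to absorption at $0$. Each of the following events has probability at least an absolute constant $p>0$:

- *Slow:* $Y>1/2$ on $[0,3]$.
- *Fast:* $Y$ stays below $2$ and hits $0$ before time $1/2$.

Indeed, $Y$ is nondegenerate on $(0,\infty)$, so it follows any positive continuous path from $1$ closely with positive probability. From a small level $x$, optional stopping for $Y(z)+15z/16$ shows that it is absorbed within time $1/4$, without reaching $2$, with probability $1-O(x)$.

**Step 3: the slow event.** Here the weight of $a^*$ is at most $2/M$ until $q=3M$. Apply Lemma 6(b), setting $w_*=0$ after that moment. At $\tau=\sigma/\varepsilon^2$ it gives $q\le2M$, so that moment has not yet come. At this time $s=O_v(\varepsilon^{-2})$, the lower weight is at most $\varepsilon$, and the best upper action has coordinate $\bar u\le2/k^2$.

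From then on, while $\bar u\le3/k^2$ and $q\le3M$, we have
$$Z\ge k^2/3,\qquad \pi(a^*)\le2/M,\qquad -\varepsilon\le b\le\varepsilon+\varepsilon\pi(a^*).$$
Hence $\varepsilon/2<\tilde\delta\le3\varepsilon$ and $d\bar u/dq\le16/M^2$. For large $M$, these bounds therefore persist until $q=3M$. Since $ds=Z\,dq/\tilde\delta^2$, that takes $s$-time at least
$$s_0=\frac{k^2M}{27\varepsilon^2}.$$
For large $M$, $s_0$ also exceeds the time $O_v(\varepsilon^{-2})$ already elapsed. So $\tilde\delta(s_0)>\varepsilon/2$.

**Step 4: the fast event.** Here $q<M/2$ forever, because $u(a^*)$ stays positive. Each upper coordinate is at least $M-q>M/2$, and the total lower weight is at most $16/m$. So the sub-optimal weight is at most $20k/M$, while $a^*$ has weight above $1/(2M)$. Hence $\pi(a^*)>1/(41k)$ forever.

Also $\tilde\delta<\varepsilon/4$ at some time. Otherwise $1-\pi(a^*)$ would be bounded below, $Z$ would be bounded, and $q$ would diverge.

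**Step 5: conclusion.** The condition $\tilde\delta(s_0)>\varepsilon/2$ is open in path space. So is the condition that $\tilde\delta$ falls below $\varepsilon/4$ with $\pi(a^*)>1/(41k)$ up to that time. For small $h$, the bandit process therefore satisfies each with probability at least $p/2$.

The first condition gives $\mathbb E[\delta_t]\ge p\Delta/4$ at $t=\lfloor8s_0/h^2\rfloor$. After the second, Lemma 2 and (F1) keep the gap below $\Delta/2$ forever with probability at least $1/2$, and then $\pi(a^*)>1/2$. So $\mathbb E[c^2]\ge p/(4(41k)^2)$. Thus, for an absolute constant $c_0>0$,
$$\frac{\Delta\,t\;\mathbb E[c^2]\;\mathbb E[\delta_t]}{K-1}\ge c_0\,\frac M{K-1}\ge\frac{c_0k}2.$$
Since $k$ is arbitrary, the proposition follows. ∎

## D Supporting Results

We use three textbook facts [4].

- **(F1)** A nonnegative supermartingale $X_t$ converges a.s. to a finite limit, and $\mathbb P_t(\sup_{u\ge t}X_u\ge x)\le X_t/x$.
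- **(F2)** (Lévy's conditional Borel–Cantelli lemma.) Let the event $E_t$ be determined by the end of round $t$. Almost surely, $\sum_t\mathbf 1_{E_t}$ and $\sum_t\mathbb P_t(E_t)$ are both finite or both infinite. In the second case the ratio of their partial sums tends to $1$.
- **(F3)** (Lévy's zero–one law.) For any event $E$ determined by the whole trajectory, $\mathbb P_t(E)\to\mathbf 1_E$ a.s.

**Lemma 7.** *Let $X_t\ge0$ have finite conditional means, and put $M_t=1+\sum_{u\le t}\mathbb E_u[X_u]$. Then $\sum_{u\le t}X_u=O(M_t^{3/2})$ a.s.*

**Proof.** We have
$$\mathbb E\sum_t\frac{X_t}{M_t^{3/2}}=\mathbb E\sum_t\frac{M_t-M_{t-1}}{M_t^{3/2}}\le\int_1^\infty x^{-3/2}\,dx=2.$$
So the first series is a.s. finite. The claim follows because $M_t$ is nondecreasing. ∎

**Lemma 8.** *Let $\delta_t\ge0$ and $f_t\ge0$ be bounded and determined before round $t$, with $f_t$ nonincreasing. If $\kappa>0$ and $\mathbb E_t[\delta_{t+1}]\le\delta_t-\kappa f_t\delta_t^2$ for all $t$, then $\mathbb E[f_t\delta_t]\le1/(\kappa t)$.*

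**Proof.** Put $y_t=\mathbb E[f_t\delta_t]$. Multiply the hypothesis by $f_t$, and use $f_{t+1}\le f_t$ and Jensen's inequality, to get $0\le y_{t+1}\le y_t-\kappa y_t^2$. Hence $y_1\le1/\kappa$, and $1/y_{t+1}\ge1/y_t+\kappa$ whenever $y_{t+1}>0$. ∎
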